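\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ze}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\rms}[1]{[\![#1]\!]}

\begin{document}

\begin{abstract}
In this paper, we determine the worst-case number of states, up to a constant factor in the exponent, that a finite Markov decision process needs in order to track the sampled state of a stable delayed jump-diffusion system within $\eps$ through a step-by-step coupling. First, we consider systems with Lipschitz coefficients, point delays, bounded inputs and a given initial history that are exponentially incrementally stable in mean square under adapted inputs. We construct models with $\exp(O(\eps^{-2}))$ states whose root-mean-square error is at most $\eps$ at all sampling times. Then, we prove a matching lower bound for a six-dimensional linear system with additive Brownian noise, jump rate $\lambda$, and a delay $\tau$ no longer than the sampling time $h$. For this system the size has a sharp threshold in the probability $p$ with which the error must stay below $\eps$ for $T\geq2$ steps. The smallest model has $\Theta(\eps^{-6})$ states if $0<p<(1-\lambda\tau\e^{-\lambda h})^{T-1}$, and $\exp(\Theta(\eps^{-2}))$ states if $p$ lies strictly between this value and one.
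\end{abstract}

\title[Stochastic Symbolic Models for Delayed Jump-Diffusion Systems]{Stochastic Symbolic Models for Delayed Jump-Diffusion Systems: Worst-Case Size and a Sharp Confidence Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
A symbolic model replaces a control system by a finite one on which controllers can be synthesized algorithmically, so its number of states largely decides whether it can be used. Such models are available for incrementally stable nonlinear systems \cite{PGT08}, time-delay systems \cite{PPDT10}, and stochastic control systems \cite{ZMM14}. They can also be built without a grid on the state space, by recording the recent inputs applied from a fixed source state \cite{CGG13,Gir14,ZTA17}.

Jagtap and Zamani \cite{JZ20} applied the latter approach to systems that combine delays, Brownian noise, and Poisson jumps. Their guarantee has the following form: with probability at least $p$, the sampled state and the output of the model stay within $\eps$ of each other for $T$ steps. Their models are deterministic and follow the noise-free dynamics. Hence, for a fixed $p$, the precision cannot be made finer than the spread of the noise, however many states are used. The natural remedy is to take a finite Markov decision process as the model, as is customary without delays \cite{HSA17}. For stochastic delay equations, Markov chain approximations are developed in \cite{FR07,Kus08} and finite dimensional representations in \cite{FT15}. The chains store a discretized history and are very large. We ask whether this cost is unavoidable.

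Existing lower bounds do not answer the question. Those in \cite{SYL17,DG25} concern finite dimensional state spaces. The theory of functional quantization shows that describing a Brownian path within $\eps$ takes $\exp(\Theta(\eps^{-2}))$ codewords \cite{DFMS03,LP08}. A symbolic model, however, is not asked to describe a path. It outputs one point of $\R^n$ per period, and its coupling with the system is ours to choose. We are not aware of an earlier lower bound for such models of stochastic delay systems.

This paper makes two contributions. First, we remove the precision floor. For every Lipschitz delayed jump-diffusion system with bounded inputs that is exponentially incrementally stable in mean square, and every initial history, we construct a model with $\exp(O(\eps^{-2}))$ states and root-mean-square error at most $\eps$ over an infinite horizon (Theorem \ref{thm:upper}). This class contains all linear systems that satisfy the matrix inequality of \cite{JZ20}. Second, we show that this order cannot be improved, and we locate the confidence level at which the cost appears. For an explicit linear system in $\R^6$ with $0<\tau\leq h$, and for $T\geq2$, the least number of states is
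\[
\begin{cases}
\Theta(\eps^{-6}) & \text{if } 0<p<p_\star,\\
\exp(\Theta(\eps^{-2})) & \text{if } p_\star<p<1,
\end{cases}
\qquad\text{where } p_\star=(1-\lambda\tau\e^{-\lambda h})^{T-1}
\]
(Theorem \ref{thm:main}). Below $p_\star$ the system is as cheap as a delay-free one. Above $p_\star$, two sampled outputs cost as many bits, up to a constant factor, as an entire Brownian path.

The lower bound uses all three features of the systems in \cite{JZ20}. The Brownian motion draws a path, the delay stores it, and a jump reads it at a random time. The conditional law of the next output then contains a multiple of the occupation measure of the stored path. Our main technical result, Lemma \ref{lem:core}, shows that in $\R^3$ this measure is, with high probability, nearly singular at scale $\eps$ to every translate of every member of any given list of $\exp(c\eps^{-2})$ measures. Two or more jumps in one period produce a law with a density, which is cheap to approximate. This explains the value of $p_\star$.

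\section{Delayed Jump-Diffusion Systems}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for the cardinality of a finite set, and $\mathrm{vol}$ for Lebesgue measure. For $A\subseteq\R^n$, we put $A^\eps=\{a+v\mid a\in A,\ \|v\|\leq\eps\}$. A $\varrho$-net of $A$ is a finite set $A'\subseteq A$ with $A\subseteq(A')^\varrho$. A ball of radius $r$ in $\R^d$ has a $\varrho$-net with at most $(1+2r/\varrho)^d$ points. The total variation norm $\|\cdot\|_{\rm TV}$ is normalized as the $L^1$ norm of densities. The letter $C$ denotes positive constants that may change from line to line. Asymptotic notation refers to $\eps\to0$ with all other parameters fixed.

\subsection{Delayed Jump-Diffusion Systems}
Let $W$ be a Brownian motion and $P$ a vector of independent Poisson processes, independent of $W$, both with respect to a filtration $(\F_t)_{t\geq0}$ satisfying the usual conditions. Following \cite{JZ20}, a \emph{delayed jump-diffusion system} (DJDS) $\Sigma$ is an equation
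\begin{equation}\label{eq:djds}
\begin{split}
\diff\xi(t)={}&F(\xi(t),\xi(t-\tau_1),\upsilon(t))\diff t+G(\xi(t),\xi(t-\tau_2))\diff W(t)\\
&+R\big(\xi(t-),\xi((t-\tau_3)-)\big)\diff P(t)
\end{split}
\end{equation}
in $\R^n$. The maps $F,G,R$ are globally Lipschitz, $\tau_i\geq0$, and the input takes values in a bounded Borel set $\U\subset\R^m$. We fix a sampling time $h>0$. An input is \emph{admissible} if $\upsilon(t)=u_k$ on $[kh,(k+1)h)$, where $u_k$ is $\F_{kh}$-measurable.

Fix $\ell\in\N$ with $\ell h\geq\max_i\tau_i$. A \emph{history} is an element of the space $\D$ of c\`adl\`ag functions $\phi:[-\ell h,0]\to\R^n$. The history of a solution at time $t$ is $\xi_t=\xi(t+\cdot)$. We write $\|\phi\|_\infty$ for the supremum norm and put
\[
\|\phi\|_\D^2=\|\phi(0)\|^2+\int_{-\ell h}^0\|\phi(\theta)\|^2\diff\theta,\qquad \rms{\phi}=\big(\EE\|\phi\|_\D^2\big)^{1/2}.
\]
Random initial histories are $\F_0$-measurable and satisfy $\EE\|\phi\|_\infty^2<\infty$. Equation \eqref{eq:djds} then has a unique strong solution for each admissible input.

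\subsection{Incremental Stability}
\begin{definition}\label{def:stable}
A DJDS is exponentially incrementally stable in mean square if there are $C_0,\kappa>0$ such that any two solutions with the same noise and the same admissible input, on any filtered space as above, satisfy
\begin{equation}\label{eq:stable}
\rms{\xi_t-\hat\xi_t}\leq C_0\e^{-\kappa t}\rms{\xi_0-\hat\xi_0},\qquad t\geq0.
\end{equation}
\end{definition}

The next lemma is a standard Lyapunov argument. We include it because our inputs are random. As in \cite{JZ20}, $\mathcal LV$ denotes the generator of a pair of solutions with common noise, applied to $V$.

\begin{lemma}\label{lem:lyap}
Let $V(x,\hat x)=(x-\hat x)^T\Lambda(x-\hat x)$ with $\Lambda$ positive definite, and let $V_i$ denote $V$ evaluated at the arguments delayed by $\tau_i$. Suppose that, for equal inputs,
\begin{equation}\label{eq:lyap}
\mathcal LV\leq-\kappa_0V+\kappa_1V_1+\kappa_2V_2+\kappa_3V_3,
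\end{equation}
where $\kappa_i\geq0$ and $\kappa_0>\kappa_1+\kappa_2+\kappa_3$. Then \eqref{eq:stable} holds.
\end{lemma}
\begin{proof}
Choose $\kappa>0$ with $2\kappa+\sum_{i=1}^3\kappa_i\e^{2\kappa\tau_i}\leq\kappa_0$ and put $v(t)=\EE V(\xi(t),\hat\xi(t))$. It\^o's formula gives
\begin{align*}
\e^{2\kappa t}v(t)&\leq v(0)+\int_0^t\e^{2\kappa s}\Big((2\kappa-\kappa_0)v(s)+\sum_{i=1}^3\kappa_iv(s-\tau_i)\Big)\diff s\\
&\leq v(0)+\sum_{i=1}^3\kappa_i\e^{2\kappa\tau_i}\int_{-\tau_i}^0v(s)\diff s\leq C\rms{\xi_0-\hat\xi_0}^2.
\end{align*}
The claim follows because $\rms{\xi_t-\hat\xi_t}^2\leq C\big(v(t)+\int_{t-\ell h}^tv(s)\diff s\big)$.
\end{proof}

For linear systems, the matrix inequality in \cite[Lemma 2.7]{JZ20} implies \eqref{eq:lyap}.

\section{Stochastic Symbolic Models and Approximate Relations}
From now on, a DJDS comes with a fixed deterministic initial history $\zeta$.

\begin{definition}
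A (stochastic symbolic) model is a tuple $S=(Q,q_0,\mathsf K,H)$. Here $Q$ is a finite set, $q_0\in Q$, $H:Q\to\R^n$, and $\mathsf K(\cdot\mid q,u)$ is a probability distribution on $Q$ that is Borel in $u\in\U$.

A joint run of $\Sigma$ and $S$ consists of a filtered space carrying $W$ and $P$, an admissible input $(u_k)$, the solution $\xi$ with $\xi_0=\zeta$, and $\F_{kh}$-measurable variables $q_k\in Q$ and $\hat u_k\in\U$ such that
\begin{equation}\label{eq:markov}
\PP(q_{k+1}=q\mid\F_{kh})=\mathsf K(q\mid q_k,\hat u_k),\qquad q\in Q,\ k\in\N_0.
\end{equation}
\end{definition}

Condition \eqref{eq:markov} says that the model moves by its own kernel, whatever has happened so far. The dependence of $q_{k+1}$ on the noise of the current period is unrestricted.

A \emph{policy} is a sequence of measurable maps $\pi_k$ that assign an element of $\U$ to $(\xi|_{[0,kh]},q_0,\ldots,q_k)$. A joint run \emph{follows} the policy if $u_k$ and $\hat u_k$ both equal this element for every $k$.

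\begin{definition}\label{def:abs}
A model is an $(\eps,p,T)$-abstraction of $\Sigma$ if every policy is followed by a joint run with
\begin{equation}\label{eq:close}
\PP\Big\{\max_{0\leq k\leq T}\|\xi(kh)-H(q_k)\|\leq\eps\Big\}\geq p.
\end{equation}
It is a mean-square $\eps$-abstraction if every policy is followed by a joint run with $\sup_{k\geq0}\EE\|\xi(kh)-H(q_k)\|^2\leq\eps^2$. The least values of $|Q|$ for the two notions are denoted by $\mathcal N(\eps,p,T)$ and $\mathcal N_2(\eps)$.
\end{definition}

Inequality \eqref{eq:close} is the type of guarantee in \cite[Theorem 4.7]{JZ20}. By Chebyshev's inequality and a union bound, for $p<1$,
\begin{equation}\label{eq:cheb}
\mathcal N(\eps,p,T)\leq\mathcal N_2\Big(\eps\sqrt{(1-p)/(T+1)}\Big).
\end{equation}

Joint runs also arise from the relations of Haesaert, Soudjani, and Abate \cite{HSA17}, which we recall in the case of a non-randomized interface.

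\begin{definition}\label{def:rel}
A measurable relation $\mathcal R\subseteq\D\times Q$ is an $(\eps,\delta)$-simulation relation if:
\begin{enumerate}
\item[(i)] $(\zeta,q_0)\in\mathcal R$, and $\|\phi(0)-H(q)\|\leq\eps$ for all $(\phi,q)\in\mathcal R$;
\item[(ii)] to each $(\phi,q)\in\mathcal R$ and each input of $S$ one can measurably assign an input $u\in\U$ of $\Sigma$ and a coupling of the two successor laws that gives $\mathcal R$ mass at least $1-\delta$.
\end{enumerate}
\end{definition}

Given such a relation, draw $q_{k+1}$ from the coupling conditionally on $\xi_{(k+1)h}$, and draw it independently of the system once the relation is lost. This produces a joint run that satisfies \eqref{eq:close} with $p=(1-\delta)^T$ for every $T$.

\begin{remark}
Condition \eqref{eq:markov} is essential for our lower bound. If one only wants to reproduce the law of $T$ rounded outputs under one input sequence, with a fixed confidence, then the tree of output prefixes does so with $O(\eps^{-nT})$ nodes. Such a tree need not predict the system from its actual history, as a simulation relation must.
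\end{remark}

\section{Symbolic Models for DJDS}
\subsection{Quantization of Histories}
We quantize one period of a solution in the Haar basis and give fewer bits per coefficient to the finer levels. This way of turning mean regularity into a quantization rate is due to Luschgy and Pag\`es \cite{LP08}. We need a version in which a single codebook, with relative error, serves all initial histories.

Let $\mathcal H=\R^n\times L^2([0,h);\R^n)$, with its Hilbert norm also denoted by $\|\cdot\|$. Let $\A_j$ be the orthogonal projection that keeps the first component and averages the second over dyadic intervals of length $2^{-j}h$. Put $w^0=\A_0w$ and $w^j=(\A_j-\A_{j-1})w$ for $j\geq1$. The component $w^j$ ranges over a space of dimension $d_j\leq n2^{j+1}$.

\begin{lemma}\label{lem:quant}
Let $J\in\N$ and $M=2^{2^J}$. There is a Borel map $\Pi:\mathcal H\to\A_J\mathcal H$ with at most $\exp(Cn2^J)$ values such that $\|\Pi w\|\leq2\|w\|$ and
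\begin{equation}\label{eq:quant}
\|\Pi w-w\|^2\leq\|w-\A_Jw\|^2+2\sum_{j=0}^J4^{j-J}\|w^j\|^2+\frac{2(J+1)(1+\|w\|^2)^2}{M^2}.
\end{equation}
\end{lemma}
\begin{proof}
We treat the levels $0\leq j\leq J$ separately and put $\beta_j=2^{j-J}$. If $\|w^j\|\leq1/M$ or $\|w^j\|>M$, replace $w^j$ by zero. Otherwise $2^{i-1}<\|w^j\|\leq2^i$ for one of $2^{J+1}$ integers $i$. In that case, replace $w^j$ by a nearest point of a $\beta_j2^{i-1}$-net of the ball of radius $2^i$ with at most $(5/\beta_j)^{d_j}$ points.

In all cases the error is at most $\|w^j\|$, and also at most $\beta_j\|w^j\|+(1+\|w\|^2)/M$. Both inequalities follow by orthogonality. The logarithm of the number of values is at most
\[
\sum_{j=0}^J\Big((J+2)\log2+n2^{j+1}\log(5\cdot2^{J-j})\Big)\leq Cn2^J.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
Let $\chi$ solve \eqref{eq:djds} on $[0,h]$ from a bounded random history $\phi$ under an admissible input, and put $w=(\chi(h),\chi|_{[0,h)})$. With $C$ depending only on $\Sigma$ and $h$:
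\begin{enumerate}
\item[(i)] $\EE\|w\|^2+2^j\EE\|w-\A_jw\|^2\leq C(1+\rms{\phi}^2)$ for all $j\geq0$;
\item[(ii)] $\EE\|w\|^4\leq C(1+\EE\|\phi\|_\infty^4)$;
\item[(iii)] changing the input by at most $\varrho$ changes $\chi_h$ by at most $C\varrho$ in $\rms{\cdot}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r\in\{2,4\}$. The integral of a predictable process $\Phi$ over $(s,t]\subseteq[0,h]$ against time, $W$, or $P$ has $r$th moment at most $C\int_s^t\EE\|\Phi\|^r$. This follows from the inequalities of H\"older, Burkholder, and Kunita \cite[Section 4.4]{App09}. Hence $\EE\|\chi(t)-\chi(s)\|^r\leq\int_s^ta_r$, where
\[
a_r(\theta)=C\Big(1+\EE\|\chi(\theta)\|^r+\sum_{i=1}^3\EE\|\chi(\theta-\tau_i)\|^r\Big).
\]
Gronwall's inequality gives
\[
\sup_{0\leq t\leq h}\EE\|\chi(t)\|^r+\int_0^ha_r\leq C\Big(1+\EE\|\phi(0)\|^r+\EE\int_{-\ell h}^0\|\phi\|^r\Big).
\]
This proves (ii) and the bound on $\EE\|w\|^2$. On a dyadic interval $I$, the mean of $\chi$ approximates $\chi$ in $L^2(I)$ at least as well as its value at the left endpoint. Therefore $\EE\|w-\A_jw\|^2\leq\sum_I2^{-j}h\int_Ia_2$, which proves (i). The same Gronwall argument, applied with $r=2$ to the difference of two solutions, proves (iii).
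\end{proof}

\subsection{Finite Abstractions}
Our model runs two quantized copies of the system and restarts them alternately from $\zeta$. The restarts play the role of the source state in \cite{CGG13,JZ20}. They let us control fourth moments although stability is assumed only in mean square.

\begin{theorem}\label{thm:upper}
Consider a DJDS that is exponentially incrementally stable in mean square, with any $h>0$ and $\zeta\in\D$. There is $C>0$ such that
\[
\mathcal N_2(\eps)\leq\exp(C\eps^{-2}),\qquad 0<\eps\leq1.
\]
The kernel of the model depends on the input only through its rounding to $O(\eps^{-m})$ values.
\end{theorem}
\begin{proof}
Let $J$ be a large integer and $N=\lceil J/(\kappa h)\rceil$. Let $[u]$ be a point nearest to $u$ in a $2^{-J/2}$-net of $\U$ with at most $C2^{mJ/2}$ points. Constants below depend neither on $J$ nor on the policy.

\emph{The model.} The \emph{update} $\phi^+$ of a history $\phi$ under the input $u$ is defined as follows. Solve \eqref{eq:djds} for one period from $\phi$ with input $[u]$, and obtain $\chi$ and $w$ as in Lemma \ref{lem:step}. In the history $\chi_h$, replace the last period and the endpoint by $\Pi w$. Thus $\|\phi^+-\chi_h\|_\D=\|\Pi w-w\|$.

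A history obtained from $\zeta$ by $k$ updates is determined by the last $\min\{k,\ell\}$ values of $\Pi$. These histories therefore form a set $\mathcal C$ with $|\mathcal C|\leq\exp(C2^J)$. Apart from a shifted piece of $\zeta$, they are constant on intervals of length $2^{-J}h$. Hence
\begin{equation}\label{eq:sup}
\|\phi\|_\infty\leq C2^{J/2}(1+\|\phi\|_\D),\qquad\phi\in\mathcal C.
\end{equation}

Put $Q=\{0,\ldots,N-1\}\times\mathcal C^2$, $q_0=(0,\zeta,\zeta)$, and $H(i,\phi,\psi)=\phi(0)$. Update $\phi$ and $\psi$ with the same noise. The successor of $(i,\phi,\psi)$ is $(i+1,\phi^+,\psi^+)$ if $i<N-1$, and $(0,\psi^+,\zeta)$ if $i=N-1$. Let $\mathsf K$ be the law of the successor. Given a policy, drive the updates by the noise of the system. The increments of this noise after $kh$ are independent of $\F_{kh}$, so \eqref{eq:markov} holds.

\emph{Propagation of errors.} Let $\xi^{j,\psi}$ be the solution with history $\psi$ at time $jh$, driven by the actual input and noise. Let $\psi_{k_0},\ldots,\psi_k$ be bounded histories, with $\psi_j$ being $\F_{jh}$-measurable. Telescoping and \eqref{eq:stable} give
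\begin{equation}\label{eq:tele}
\rms{\psi_k-\xi^{k_0,\psi_{k_0}}_{kh}}\leq\frac{C_0}{1-\e^{-\kappa h}}\max_{k_0\leq j<k}\rms{\psi_{j+1}-\xi^{j,\psi_j}_{(j+1)h}}.
\end{equation}
Taking $\psi_j=\zeta$ and using Lemma \ref{lem:step}(i), we obtain a constant $B$ with $\rms{\xi^{k_0,\zeta}_{kh}}\leq B$ for all $k\geq k_0\geq0$.

\emph{One copy.} Let $\phi_{k_0}=\zeta$ and $\phi_{j+1}=\phi_j^+$ for $k_0\leq j<k_0+2N$. Let $w_j$ be the element of $\mathcal H$ quantized in the update of $\phi_j$. Lemma \ref{lem:step}(ii) and \eqref{eq:sup} give $\EE\|w_j\|^4\leq C4^J(1+\EE\|\phi_j\|_\D^4)$. Also $\|\phi_{j+1}\|_\D\leq\|\phi_j\|_\D+2\|w_j\|$. Iterating at most $2N$ times yields $\EE\|w_j\|^4\leq\exp(CJ^2)$. Since $M=2^{2^J}$, the last term of \eqref{eq:quant} has expectation at most $2^{-J}$ for large $J$.

By Lemma \ref{lem:step}(i), the level-$i$ component of $w_j$ has second moment at most $C2^{-i}(1+\rms{\phi_j}^2)$. Moreover $\sum_{i\leq J}4^{i-J}2^{-i}\leq2^{1-J}$. Thus \eqref{eq:quant} and Lemma \ref{lem:step}(iii) give
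\[
\rms{\phi_{j+1}-\xi^{j,\phi_j}_{(j+1)h}}\leq C2^{-J/2}(1+\rms{\phi_j}).
\]
For large $J$, induction on $k$ with \eqref{eq:tele} now shows that
\begin{equation}\label{eq:copy}
\rms{\phi_k}\leq B+1,\qquad\rms{\phi_k-\xi^{k_0,\zeta}_{kh}}\leq C2^{-J/2},\qquad k_0\leq k\leq k_0+2N.
\end{equation}

\emph{Conclusion.} The copy that supplies the output at step $k$ was started at a step $k_0>k-2N$, where either $k_0=0$ or $k_0\leq k-N$. In the first case $\xi^{k_0,\zeta}=\xi$. In the second case \eqref{eq:stable} gives $\rms{\xi_{kh}-\xi^{k_0,\zeta}_{kh}}\leq2BC_0\e^{-J}$. Together with \eqref{eq:copy}, this bounds the root-mean-square output error by $C2^{-J/2}$ at every step. It remains to take $2^J$ of order $\eps^{-2}$.
\end{proof}

\section{An Example of Worst-Case Size}
\subsection{The System}
Let $\sigma,\lambda>0$ and $0<\tau\leq h$. The construction in \cite{JZ20} also requires the sampling time to exceed the delay. Consider the system $\Sigma_\star$ with state $\xi=(x,y)\in\R^3\times\R^3$, input set $\U=[-1,1]^3$, and zero initial history, given by
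\begin{equation}\label{eq:star}
\begin{aligned}
\diff x(t)&=-x(t)\diff t+\sigma\diff W(t),\\
\diff y(t)&=(-y(t)+\upsilon(t))\diff t+x(t-\tau)\diff P(t).
\end{aligned}
\end{equation}
Here $W$ is three-dimensional and $P$ is a scalar Poisson process of rate $\lambda$. For $V=(2\lambda+4\lambda^2)\|x-\hat x\|^2+\|y-\hat y\|^2$, Young's inequality gives
\[
\mathcal LV\leq-V+\tfrac12V_3+2\|u-\hat u\|^2.
\]
Thus $V$ is an incremental Lyapunov function in the sense of \cite[Definition 2.4]{JZ20}, and Theorem \ref{thm:upper} applies by Lemma \ref{lem:lyap}.

We next compute the sampled dynamics. Put $x_k=x(kh)$, $y_k=y(kh)$, and $W(t)=0$ for $t<0$. Using oriented integrals, define
\[
\Gamma_k(s)=\sigma\e^{\tau-h}\int_0^{s-\tau}\e^{\theta}\diff W(kh+\theta),\qquad 0\leq s\leq h.
\]
Then $\e^{s-h}x(kh+s-\tau)=\e^{\tau-h}x_k+\Gamma_k(s)$. Let $kh+s_{k,i}$, $1\leq i\leq N_k$, be the jump times in $(kh,(k+1)h]$. Variation of constants gives
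\begin{equation}\label{eq:sampled}
\begin{aligned}
x_{k+1}&=\e^{-h}x_k+\e^{-\tau}\Gamma_k(h)-\e^{h-\tau}\Gamma_{k+1}(0),\\
y_{k+1}&=\e^{-h}y_k+(1-\e^{-h})u_k+\e^{\tau-h}N_kx_k+\sum_{i=1}^{N_k}\Gamma_k(s_{k,i}).
\end{aligned}
\end{equation}

We call $\gamma_k=\Gamma_k|_{[0,\tau]}$ the \emph{stored path}. It depends only on the increments of $W$ in $[kh-\tau,kh]$, so it is $\F_{kh}$-measurable. The rest of $\Gamma_k$ depends only on the increments in $[kh,(k+1)h-\tau]$. We have $\gamma_0=0$, and $\gamma_1,\gamma_2,\ldots$ are independent copies of a continuous process $\gamma$. The increments $\gamma(t)-\gamma(s)$ over disjoint intervals are independent centered Gaussian vectors with covariance $v(s,t)I_3$, where
\begin{equation}\label{eq:var}
\sigma^2\e^{-2h}(t-s)\leq v(s,t)\leq\sigma^2(t-s).
\end{equation}
The \emph{occupation measure} of $\gamma$ is $\nu_\gamma(A)=\tau^{-1}\int_0^\tau\mathbf 1_A(\gamma(s))\diff s$.

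Let $\mathcal E_k$ be the event that $N_k=1$ and $s_{k,1}\leq\tau$. For a horizon $T$, put
\[
\delta_\star=\PP(\mathcal E_k)=\lambda\tau\e^{-\lambda h},\qquad p_\star=(1-\delta_\star)^{T-1}.
\]

\subsection{A Lower Bound}
Lower bounds in functional quantization combine a small-ball estimate for paths with a union bound \cite{DFMS03}. We also use a union bound. However, the occupation measure does not record when a point was visited, so we need a different estimate.

The idea is as follows. Part of a cube of side $L\eps$ that is visited by the path carries occupation mass of order $L^2\eps^2$, spread over about $L^2$ of its $L^3$ subcubes of side $\eps$. A measure that imitates the path must therefore select a sparse set of subcubes in advance. The path is exponentially unlikely to spend much time in such a set.

\begin{lemma}\label{lem:core}
For every $\eta\in(0,1)$ there are $c,\eps_0>0$ with the following property. Let $\eps\leq\eps_0$, and let $\mathcal M$ be a set of at most $\exp(c\eps^{-2})$ probability measures on $\R^3$. There is an event $\Omega'$, determined by $\gamma$, with $\PP(\Omega')\geq1-\eta$, on which the following holds. For every $\rho\in\mathcal M$ and every $z\in\R^3$, some finite union of cubes $B$ satisfies
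\[
\nu_\gamma(B)\geq1-\eta\qquad\text{and}\qquad\rho(z+B^\eps)\leq\eta.
\]
\end{lemma}
\begin{proof}
Since the statement covers all $z$, we may replace $\gamma$ by $\gamma-\gamma(0)$. Write $\nu=\nu_\gamma$. In this proof, $C$ depends only on $\sigma$, $\tau$, and $h$. An integer $L\geq2$, independent of $\eps$, is chosen in Step 3. Put $r=L\eps$ and take $\eps$ so small that $Lr^2\leq\tau$.

The \emph{small cubes} $D$ are the sets $\eps(j+[0,1)^3)$, and the \emph{large cubes} $E$ are the sets $r(j+[0,1)^3)$, where $j\in\Ze^3$. Let $D^*$ be the block of $5^3$ small cubes centered at $D$, and $E^*$ the block of $3^3$ large cubes centered at $E$. If $D\subseteq E$, then $D^*\subseteq E^*$.

\emph{Step 1: typical paths.} Let $\mathcal V$ be the set of small cubes visited by $\gamma$. Divide $[0,\tau]$ into $\lceil\tau\eps^{-2}\rceil$ equal intervals. On one of them the path visits at most $(2+2X/\eps)^3$ small cubes, where $X$ is its largest distance from its position at the start of the interval. Doob's inequality and \eqref{eq:var} give $\EE X^3\leq C\eps^3$. Hence $\EE|\mathcal V|\leq C\eps^{-2}$. The bound on Gaussian densities also gives
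\begin{align*}
\EE\sum_E\nu(E)^2&\leq\frac1{\tau^2}\int_0^\tau\!\!\int_0^\tau\PP\big\{\|\gamma(t)-\gamma(s)\|\leq\sqrt3\,r\big\}\diff s\diff t\\
&\leq C\int_0^\infty\min\{1,r^3t^{-3/2}\}\diff t\leq Cr^2.
\end{align*}
By Markov's inequality there is $b\geq1$, which depends on $\eta$ but not on $L$ or $\eps$, such that with probability at least $1-\eta/2$,
\begin{equation}\label{eq:typical}
|\mathcal V|\leq b\eps^{-2},\qquad\sum_E\nu(E)^2\leq br^2,\qquad\max_s\|\gamma(s)\|\leq b.
\end{equation}
Put $\alpha=\eta^2/(108b)$.

\emph{Step 2: a sparse set for each measure.} Fix $\rho\in\mathcal M$ and $w\in\eps\Ze^3$. Call a small cube $D$ \emph{charged} if $\rho(w+D^*)>\alpha\eps^2$. Call a large cube $E$ \emph{crowded} if $\rho(w+E^*)>r^2/\alpha$. Each point lies in $125$ of the sets $D^*$ and in $27$ of the sets $E^*$. Consequently:
\begin{enumerate}
\item[(a)] at most $125\alpha^{-1}\eps^{-2}$ small cubes are charged;
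\item[(b)] at most $27\alpha r^{-2}$ large cubes are crowded;
\item[(c)] a large cube that is not crowded contains at most $125L^2\alpha^{-2}$ charged cubes.
\end{enumerate}
Let $A=A(\rho,w)$ be the union of the charged cubes that do not lie in a crowded cube. This set is deterministic, and (c) implies
\begin{equation}\label{eq:sparse}
\mathrm{vol}(A\cap E)\leq\frac{125}{\alpha^2L}\,r^3\qquad\text{for every large cube }E.
\end{equation}

\emph{Step 3: the path spends little time in sparse sets.} A one-dimensional Gaussian density $g_1$ is unimodal, so $\sum_jr\sup_{[jr,(j+1)r)}g_1\leq1+3r\sup g_1$. Suppose that $t-s\geq r^2$. By \eqref{eq:var}, the conditional density $g$ of $\gamma(t)$ given $\gamma|_{[0,s]}$ then satisfies $\sum_Er^3\sup_Eg\leq C$. With \eqref{eq:sparse} we obtain
\[
\PP\big(\gamma(t)\in A\ \big|\ \gamma|_{[0,s]}\big)\leq\frac{C}{\alpha^2L}.
\]
Choose $L$ so that $1/L+C/(\alpha^2L)\leq\eta/8$.

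Divide $[0,\tau]$ into $K=\lfloor\tau/(Lr^2)\rfloor$ equal intervals. Let $Y_i\in[0,1]$ be the fraction of the $i$th interval that the path spends in $A$. The first $r^2$ time units form at most a fraction $1/L$ of an interval. So the conditional expectation of $Y_i$, given the path up to the start of its interval, is at most $\eta/8$. Since $\e^{Y_i}\leq1+2Y_i$, successive conditioning gives $\EE\exp(\sum_iY_i)\leq\exp(K\eta/4)$. As $\sum_iY_i=K\nu(A)$ and $K\geq\tau/(2L^3\eps^2)$, we conclude that
\begin{equation}\label{eq:ld}
\PP\{\nu(A)>\eta/2\}\leq\e^{-K\eta/4}\leq\exp(-2c\eps^{-2}),\qquad c:=\frac{\eta\tau}{16L^3}.
\end{equation}

A cube $D$ is charged for $(\rho,w)$ exactly when $w+D$ is charged for $(\rho,0)$. By (a), for each $\rho$ there are at most $125\alpha^{-1}\eps^{-2}(2+2b/\eps)^3$ vectors $w$ for which $A(\rho,w)$ meets the ball of radius $b$ about the origin. The sum of the bounds \eqref{eq:ld} over these pairs $(\rho,w)$ is $O(\eps^{-5})\exp(-c\eps^{-2})$, which is at most $\eta/2$ for small $\eps$. For all other pairs, \eqref{eq:typical} implies $\nu(A(\rho,w))=0$.

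Let $\Omega'$ be the event that \eqref{eq:typical} holds and that $\nu(A(\rho,w))\leq\eta/2$ for all $\rho\in\mathcal M$ and $w\in\eps\Ze^3$. We have shown that $\PP(\Omega')\geq1-\eta$.

\emph{Step 4: the separating set.} Work on $\Omega'$. Given $\rho$ and $z$, choose $w\in\eps\Ze^3$ with $\|z-w\|\leq\eps$. Let $B$ be the union of the cubes in $\mathcal V$ that are not charged for $(\rho,w)$. Since $z+D^\eps\subseteq w+D^*$,
\[
\rho(z+B^\eps)\leq|\mathcal V|\alpha\eps^2\leq\alpha b\leq\eta.
\]
Every point of the path outside $B$ lies in $A(\rho,w)$ or in a crowded cube. By (b), \eqref{eq:typical}, and the Cauchy--Schwarz inequality, the crowded cubes have total $\nu$-mass at most $(27\alpha b)^{1/2}=\eta/2$. Hence $\nu(B)\geq1-\eta$.
\end{proof}

The resulting lower bound needs only one joint run. In that run the system may use any admissible input, in particular any feedback from its entire history.

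\begin{theorem}\label{thm:lower}
Let $T\geq2$ and $p>p_\star$. There are $c,\eps_0>0$ such that the following holds for $\eps\leq\eps_0$. If some joint run of $\Sigma_\star$ and a model $S$, in which $\hat u_k$ is a function of $(k,q_k)$, satisfies \eqref{eq:close}, then $|Q|>\exp(c\eps^{-2})$.
\end{theorem}
\begin{proof}
Choose $\eta\in(0,1)$ with $(1-\delta_\star+2\eta)^{T-1}+T\eta<p$, and take $c$ and $\eps_0$ from Lemma \ref{lem:core}. Suppose that $|Q|\leq\exp(c\eps^{-2})$. Let $\hat y_k$ consist of the last three coordinates of $H(q_k)$.

Fix $1\leq k\leq T-1$. By \eqref{eq:markov}, the conditional law of $\hat y_{k+1}$ given $\F_{kh}$ belongs to a deterministic set $\mathcal M_k$ of at most $|Q|$ measures. Apply Lemma \ref{lem:core} to $\gamma_k$ and $\mathcal M_k$, and call the resulting event $\Omega_k\in\F_{kh}$.

The jumps after time $kh$ are independent of $\F_{kh}$, and $s_{k,1}$ is uniform on $[0,\tau]$ given $\mathcal E_k$. On $\mathcal E_k$, equation \eqref{eq:sampled} reads $y_{k+1}=z_k+\gamma_k(s_{k,1})$, where
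\[
z_k=\e^{-h}y_k+(1-\e^{-h})u_k+\e^{\tau-h}x_k
\]
is $\F_{kh}$-measurable. Hence the conditional law of $y_{k+1}$ given $\F_{kh}$ dominates $\delta_\star\nu_{\gamma_k}(\cdot-z_k)$.

Take a regular conditional law of $(y_{k+1},\hat y_{k+1})$ given $\F_{kh}$. For almost every outcome in $\Omega_k$, the lemma provides a set $B$ with two properties under this law. The event $y_{k+1}\in z_k+B$ has probability at least $\delta_\star(1-\eta)$, and the event $\hat y_{k+1}\in z_k+B^\eps$ has probability at most $\eta$. If the first occurs and the second does not, the two points are more than $\eps$ apart. Therefore
\[
\PP\big(\|y_{k+1}-\hat y_{k+1}\|\leq\eps\ \big|\ \F_{kh}\big)\leq1-\delta_\star+2\eta\qquad\text{a.s. on }\Omega_k.
\]
By successive conditioning, the event $\bigcap_{k=1}^{T-1}\big(\Omega_k\cap\{\|y_{k+1}-\hat y_{k+1}\|\leq\eps\}\big)$ has probability at most $(1-\delta_\star+2\eta)^{T-1}$. The probability in \eqref{eq:close} exceeds this by at most $T\eta$, so it is less than $p$. This is a contradiction.
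\end{proof}

\begin{corollary}
Let $\delta<\lambda\tau\e^{-\lambda h}$. Every model that has an $(\eps,\delta)$-simulation relation with $\Sigma_\star$, in the sense of Definition \ref{def:rel}, has $\exp(\Omega(\eps^{-2}))$ states.
\end{corollary}
\begin{proof}
Choose $T\geq2$ with $(1-\delta)^T>(1-\delta_\star)^{T-1}$. Apply Theorem \ref{thm:lower} to the joint run described after Definition \ref{def:rel}, with a constant input for the model.
\end{proof}

\subsection{Small Models Below the Threshold}
We now show that the events $\mathcal E_k$ are the only obstruction. Put
\[
Z_k=\Big(N_k,\ \Gamma_k(h),\ \sum_{i=1}^{N_k}\Gamma_k(s_{k,i})\Big)\in\N_0\times\R^3\times\R^3.
\]
The conditional law of $Z_k$ given $\F_{kh}$ depends only on the stored path, and we denote it by $\mu_{\gamma_k}$. Let $\mu^\circ_{\gamma_k}\leq\mu_{\gamma_k}$ be the part contributed by the complement of $\mathcal E_k$. It has mass $1-\delta_\star$.

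\begin{lemma}\label{lem:labels}
For every $\eta>0$ there are finitely many paths $\gamma^1,\ldots,\gamma^I$ and a Borel map $\iota$ from paths to $\{1,\ldots,I\}$ such that $\EE\|\mu^\circ_\gamma-\mu^\circ_{\gamma^{\iota(\gamma)}}\|_{\rm TV}\leq\eta$.
\end{lemma}
\begin{proof}
We use the classical Fourier method for occupation densities; see \cite{GH80}. The Fourier transform of $\nu_\gamma$ satisfies
\[
\EE|\widehat{\nu_\gamma}(\omega)|^4=\tau^{-4}\int_{[0,\tau]^4}\EE\,\e^{\mathrm i\,\omega\cdot(\gamma(s_1)+\gamma(s_2)-\gamma(s_3)-\gamma(s_4))}\diff s.
\]
Order the four times as $t_1\leq\cdots\leq t_4$. The vector in the exponent is a linear combination of the three consecutive increments, in which the first and the third have coefficients $\pm1$. By \eqref{eq:var}, the integrand is at most $\exp(-\|\omega\|^2(t_2-t_1+t_4-t_3)/C)$. Thus $\EE|\widehat{\nu_\gamma}(\omega)|^4\leq C\min\{1,\|\omega\|^{-4}\}$, which is integrable on $\R^3$. By Plancherel's theorem, $\nu_\gamma*\nu_\gamma$ almost surely has a density, and then so do all higher convolution powers.

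Fix a path with this property. Let $\mathfrak m$ be the product of counting measure on $\N_0$, the law of $\Gamma_k(h)$, and the sum of Lebesgue measure and the unit mass at $0\in\R^3$. The measure $\mathfrak m$ does not depend on the path. Up to a null set, there are three cases outside $\mathcal E_k$.
\begin{enumerate}
\item[(a)] There is no jump. Then the third component of $Z_k$ is zero.
\item[(b)] There are $j\geq2$ jumps, all with $s_{k,i}\leq\tau$. Then the third component has law $\nu_\gamma^{*j}$ and is independent of $\Gamma_k(h)$.
\item[(c)] Some jump has $\tau<s_{k,i}<h$. Given the jump times, $\Gamma_k(h)$ and $\sum_{s_{k,i}>\tau}\Gamma_k(s_{k,i})$ are Wiener integrals over $[0,h-\tau]$. Their scalar integrands are linearly independent, since both are positive near $0$ and only the second vanishes near $h-\tau$. So the third component has a density given $\Gamma_k(h)$.
\end{enumerate}
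Hence $\mu^\circ_\gamma$ almost surely has a density in the separable space $L^1(\mathfrak m)$.

Choose paths $\gamma^1,\gamma^2,\ldots$ whose densities are dense among all densities that arise in this way. The distances $\|\mu^\circ_\gamma-\mu^\circ_{\gamma^i}\|_{\rm TV}$ are Borel in $\gamma$, since they can be computed on a countable generating algebra. Their minimum over $i\leq I$ is at most $2$ and tends to zero almost surely as $I\to\infty$. Take $I$ large and let $\iota$ be the first minimizing index.
\end{proof}

\begin{theorem}\label{thm:poly}
Let $T\geq2$ and $0<p<p_\star$. Then $\mathcal N(\eps,p,T)=\Theta(\eps^{-6})$ for $\Sigma_\star$.
\end{theorem}
\begin{proof}
Choose $\eta\in(0,1-\delta_\star)$ with $(1-\delta_\star-\eta)^{T-1}-\eta\geq p$. Apply Lemma \ref{lem:labels} and put $\gamma^0=0$. The number $I$ does not depend on $\eps$. Since $\U$ is bounded, \eqref{eq:sampled} provides $b$ such that, with probability at least $1-\eta$, for all inputs,
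\begin{equation}\label{eq:bounded}
N_k\leq b\quad\text{and}\quad\|\xi(kh)\|\leq b,\qquad0\leq k\leq T.
\end{equation}
Write \eqref{eq:sampled} as $\xi((k+1)h)=\Psi(\xi(kh),u_k,Z_k,\gamma_{k+1}(0))$. When $N_k\leq b$, the map $\Psi$ is $(1+b)$-Lipschitz in the state and $1$-Lipschitz in the input.

\emph{The model.} Let $\eps\leq1$ and $\varrho=\eps/(2T(1+b)^T)$. Let $\mathcal G\ni0$ be a $\varrho$-net, with $O(\eps^{-6})$ points, of the ball of radius $b+1$ about the origin of $\R^6$. Brackets denote rounding to a nearest point of $\mathcal G$ or of a $\varrho$-net of $\U$. Put $Q=\mathcal G\times\{0,\ldots,I\}$, $q_0=(0,0)$, and $H(a,i)=a$. Let $\mathsf K(\cdot\mid(a,i),u)$ be the law of
\begin{equation}\label{eq:succ}
\big([\Psi(a,[u],\hat Z,\gamma(0))],\ \iota(\gamma)\big),
\end{equation}
where $\hat Z$ has law $\mu_{\gamma^i}$ and $\gamma$ is an independent copy of $\gamma_1$.

\emph{The joint run.} Add independent uniform variables $\vartheta_k$ to the filtration, with $\vartheta_k$ revealed at time $(k+1)h$. Put $\hat Z_0=Z_0$. For $k\geq1$, define $\hat Z_k$ as a measurable function of $(\gamma_k,Z_k,\vartheta_k)$ so that, given $\gamma_k$, the pair $(Z_k,\hat Z_k)$ is a maximal coupling of $\mu_{\gamma_k}$ and $\mu_{\gamma^{\iota(\gamma_k)}}$. Given a policy, obtain $q_{k+1}$ from \eqref{eq:succ} with $\hat Z=\hat Z_k$ and $\gamma=\gamma_{k+1}$. The path $\gamma_{k+1}$ is independent of the $\sigma$-field generated by $\F_{kh}$, $Z_k$, and $\vartheta_k$. Hence \eqref{eq:markov} holds.

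A maximal coupling agrees with probability equal to the mass of the minimum of the two laws. This minimum dominates that of $\mu^\circ_{\gamma_k}$ and $\mu^\circ_{\gamma^{\iota(\gamma_k)}}$. So $\PP\{\hat Z_k=Z_k\}\geq1-\delta_\star-\eta$. The triples $(\gamma_k,Z_k,\vartheta_k)$ are independent, because they use disjoint increments of $W$ and $P$. With probability at least $p$, therefore, \eqref{eq:bounded} holds and $\hat Z_k=Z_k$ for all $k<T$.

On this event put $e_k=\|\xi(kh)-H(q_k)\|$. We have $e_0=0$. As long as $(1+b)e_k+\varrho\leq1$, the point to be rounded lies in the ball of radius $b+1$, and $e_{k+1}\leq(1+b)e_k+2\varrho$. Induction gives $e_k\leq2\varrho k(1+b)^k\leq\eps$ for $k\leq T$. Thus $\mathcal N(\eps,p,T)=O(\eps^{-6})$.

\emph{The reverse inequality.} For any $(\eps,p,T)$-abstraction and any constant input $u$, the point $\xi(h)$ lies in $H(Q)^\eps$ with probability at least $p$. Average over $u$, uniform on $\U$ and independent of the noise. The vector $x_1$ has a bounded density, and given the noise, $y_1$ is uniform on a cube of side $2(1-\e^{-h})$. So the averaged law of $\xi(h)$ has a bounded density on $\R^6$, and $p\leq C|Q|\eps^6$.
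\end{proof}

\subsection{The Threshold}
We can now state the main result of the paper.

\begin{theorem}\label{thm:main}
Consider $\Sigma_\star$ with $\sigma,\lambda>0$ and $0<\tau\leq h$, and let $T\geq2$. As $\eps\to0$,
\[
\mathcal N(\eps,p,T)=
\begin{cases}
\Theta(\eps^{-6}) & \text{if } 0<p<(1-\lambda\tau\e^{-\lambda h})^{T-1},\\
\exp(\Theta(\eps^{-2})) & \text{if } (1-\lambda\tau\e^{-\lambda h})^{T-1}<p<1.
\end{cases}
\]
Moreover, $\mathcal N_2(\eps)=\exp(\Theta(\eps^{-2}))$. In particular, Theorem \ref{thm:upper} is optimal in the worst case up to the constant in the exponent.
\end{theorem}
\begin{proof}
The first case is Theorem \ref{thm:poly}. In the second case, Theorem \ref{thm:lower} with a constant policy gives the lower bound, and Theorem \ref{thm:upper} with \eqref{eq:cheb} gives the upper bound. The lower bound on $\mathcal N_2$ follows from \eqref{eq:cheb} and the second case, with $T=2$ and $p=1-\delta_\star/2$.
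\end{proof}

Since $p_\star\to0$ as $T\to\infty$, every fixed confidence level falls in the exponential regime for a long enough horizon. As an illustration, give $\Sigma_\star$ the values $h=15$, $\tau=10$, $\lambda=0.1$, and $T=10$ from the case study of \cite{JZ20}. Then $p_\star=(1-\e^{-1.5})^9\approx0.103$. The size bounds are asymptotic, and we have not optimized their constants.

\begin{remark}
A small amount of noise in $y$ does not remove the obstruction. Add $\sigma'\diff W'$ to the second equation of \eqref{eq:star}, where $W'$ is an independent Brownian motion. Under the same input, $y$ changes by $\sigma'$ times a fixed Ornstein--Uhlenbeck process. Its first $T$ samples are bounded by a constant $b$ with probability as close to one as we wish. A joint run of the new system with precision $\eps$ is thus a joint run of $\Sigma_\star$ with precision $\eps+b\sigma'$ and nearly the same confidence. By Theorem \ref{thm:lower}, for $p>p_\star$ the new system needs $\exp(c(\eps+\sigma')^{-2})$ states whenever $\eps+\sigma'$ is small enough.
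\end{remark}

\begin{remark}
The dimension matters. If $x$ and $y$ are scalar, then $\EE|\widehat{\nu_\gamma}(\omega)|^2\leq C\min\{1,\omega^{-2}\}$ is integrable, so $\nu_\gamma$ itself has a density. Lemma \ref{lem:labels} then holds with $\mu$ in place of $\mu^\circ$, and the proof of Theorem \ref{thm:poly} gives $\Theta(\eps^{-2})$ states for every $p\in(0,1)$. We do not settle the planar case or the critical value $p=p_\star$. Theorem \ref{thm:upper} also leaves open the general retarded systems of \cite{JZ20}, whose coefficients are Lipschitz only in the supremum norm.
\end{remark}

\end{document}
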